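# Topological lower bounds on parameter count and training time for reparametrized low-rank adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoLoRA avoids the slowdown caused by a small singular value $\sigma$ of a low-rank adapter, at the price of QR and singular value decompositions in every step. We ask whether a better parametrization, trained by an ordinary optimizer, could make these decompositions unnecessary. The test is a sequence of $K$ regression tasks whose $n\times n$ rank-$r$ targets drift by at most $\sigma/4$ per task. GeoLoRA solves each task in eight steps, for all $K$ and $\sigma$.

We prove two worst-case lower bounds for adapters of rank at most $r$ and deterministic optimizers that depend continuously on the targets. First, let $n\ge3r$, and let the column basis be a continuous, everywhere full-rank function of $N$ unconstrained parameters. Then $N>n(K/(38\kappa)-r)$ is necessary, regardless of training time, where $\kappa$ is the condition number of the targets. Second, let $r\le n-2$, and take any continuous parametrization with $N$ parameters that is $C^2$ at full rank. On sequences of $K_*=O(1+N/(n-r))$ tasks, gradient flow needs time at least $4\rho^2/(K_*\sigma)^2$ per task. Here $\rho$ is the radius of a ball around the initialization that lies in a topologically simple region. For semialgebraic parametrizations, $\rho$ stays bounded below as the initialization approaches a generic point where the rank drops by one.

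In rank one, both bounds are attained up to absolute constants. The proofs use the homology of loop spaces.

## 1 Introduction

Parameter-efficient fine-tuning adds a low-rank matrix $W$ to a frozen weight matrix. LoRA (Hu et al., 2021) and AdaLoRA (Zhang et al., 2023) write $W$ as a product and give the factors to a standard optimizer. The resulting dynamics can be slow when $W$ has a small singular value, as it does at initialization and whenever a new direction is added.

Schotthöfer et al. (2024) compare this *simultaneous descent* with the Riemannian gradient flow. Their method, GeoLoRA, integrates the Riemannian flow with one backward pass per step and rebuilds its bases by QR and singular value decompositions. Their argument against simultaneous descent concerns the products $USV^\top$ and $AB$. This leaves room for an improvement. Normalized factors, exponential coordinates or a deep generating network might deliver the same robustness with no decompositions at all.

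In this paper we bound what such a change of parametrization can achieve. We use the matrix regression example of Schotthöfer et al., with a slowly drifting target. Every task starts well inside the region where GeoLoRA converges linearly. The difficulty for other methods is that their parameters must follow all possible drifts in a continuous way.

The contributions are as follows.

- **Parameter count.** For $n\ge3r$, a continuous, everywhere full-rank basis on $\mathbb R^N$ cannot follow all sequences of $O(\kappa(N/n+r))$ tasks. This holds for every initialization and every continuous learner (Theorem 1).
- **Training time.** For $r\le n-2$, a successful continuous learner must leave every *flat* region of parameter space, as defined in Section 4.1 (Theorem 2). If such a region contains a ball of fixed radius around the initialization, the time per task is $\Omega(\sigma^{-2})$ for gradient flow and $\Omega(\sigma^{-1})$ for heavy-ball flow (Theorem 3). For semialgebraic parametrizations, generic points where the rank drops by one lie in flat regions (Proposition 2).
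- **Sharpness.** In rank one, $O(nK)$ parameters suffice for $K$ tasks. Also in rank one, the gradient flow bound is attained simultaneously in $\sigma$, $\rho$ and $N/n$ (Theorem 4).

## 2 Related Work

Lower bounds for factorized gradient descent usually fix the factorization. Xiong et al. (2024) prove slow rates for overparametrized matrix sensing. Castin et al. (2026) show that balanced factors have the best condition number, $2\sigma_1/\sigma_r$, among the minimizers of the two-factor loss. Alternatives include polar factors (Lion et al., 2025), a desingularization (Rebjock and Boumal, 2024), and metrics that degenerate at rank-deficient matrices (Tong et al., 2021). Lezcano-Casado (2019) studies unconstrained coordinates for manifolds and avoids their singularities by changing coordinates during training.

The closest published result on arbitrary parametrizations that we know is due to Levin, Kileel and Boumal (2022, Section 2.3). They show that no smooth parametrization of bounded-rank matrices preserves first-order stationarity at rank-deficient points. That statement is qualitative and requires differentiability at those points. Our bounds are quantitative and concern tasks with full-rank targets. They allow parametrizations that are only continuous where the rank drops.

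Topological obstructions to tracking are classical in robotics. Gottlieb (1986) uses fibre bundles to show that robot arms have singular configurations, and Baker and Wampler (1988) study obstructions to cyclic tracking. Restrictions on fibrations of spheres are also classical (Browder, 1962). The link between the length of loops and the degree of the homology they carry comes from Morse theory (Milnor, 1963; Gromov, 1978). We combine these ideas to bound the length of paths that can be tracked approximately, and from this we obtain the bounds on parameters and time.

## 3 Reparametrized adapters: what can go wrong

Throughout, $\|\cdot\|$ is the Frobenius norm. For $W$ of rank $r$, $P(W)$ is the orthogonal projection onto the tangent space of the rank-$r$ matrices at $W$.

Fix $W_0\in\mathbb R^{n\times n}$ of rank $r$, and put $\sigma=\sigma_r(W_0)$ and $\kappa=\sigma_1(W_0)/\sigma$. Let $\mathcal T_K$ be the set of sequences $(A_1,\dots,A_K)$ of matrices with the same singular values as $A_0=W_0$ and with

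$$\|A_i-A_{i-1}\|\le\sigma/4,\qquad i=1,\dots,K .$$

Task $i$ has loss $\mathcal L_i(W)=\frac12\|W-A_i\|^2$ and starts where task $i-1$ ended. A method *solves* $\mathcal T_K$ if, on every sequence, it is well defined and ends every task with $\|W-A_i\|\le\sigma/4$. Each task then begins with error at most $\sigma/2$, so it suffices to halve the error.

With exact gradients, a GeoLoRA step forms $W-\lambda P(W)\nabla\mathcal L_i(W)$ and truncates it (Schotthöfer et al., 2024, proof of Theorem 1). The standard local analysis of Riemannian gradient descent, as in Wei et al. (2016), gives the benchmark.

**Proposition 1 (GeoLoRA).** *Started at $W_0$, with learning rate $1/4$ and truncation to rank $r$, GeoLoRA solves $\mathcal T_K$ for every $K$, using eight steps per task.*

The proof is in Appendix B.

A *parametrization* is a continuous map $\phi$ from a smooth $N$-dimensional Riemannian manifold $\Theta$ without boundary to the $n\times n$ matrices of rank at most $r$. The metric can encode a preconditioner. We write $\Theta_r$ for the open set where $\phi$ has rank $r$. Gradient flow on $\mathcal L_i\circ\phi$ moves $W=\phi(\theta)$ by

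$$\dot W=-\widehat P(\theta)\nabla\mathcal L_i(W),\qquad \widehat P=D\phi\,D\phi^* .$$

Two rank-one examples show the difficulties.

1. For LoRA, $\phi(b,a)=ba^\top$ and $\widehat PZ=Zaa^\top+bb^\top Z$. If $|a|=1$ and $|b|=\sigma$, then $\widehat P$ has eigenvalue $\sigma^2$ on the directions that turn the row space. Training is slow.
2. In exponential coordinates, $\phi(s,x,y)=s\,u(x)v(y)^\top$, where $u$ and $v$ are exponential maps of the unit sphere. Rescaling $x$ and $y$ removes the slowness at a given $\sigma$. However, the coordinates degenerate once the target has turned to the antipode.

Both defects look like accidents of the formula. The next section shows that they have a common cause.

## 4 The lower bounds

A *continuous learner* is a continuous map from $\mathcal T_K$ to parameter space, giving the final parameters. It may see all targets in advance and use unlimited time and memory. A fixed number of steps of any deterministic optimizer with a continuous update rule is an example.

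### 4.1 Parameter initialization

Our second bound depends on how the rank-deficient parameters are arranged near the initialization.

**Definition.** An open set $O\subset\Theta$ is *flat* if the following conditions hold.

- **(F1)** Every connected component of $O\cap\Theta_r$ is contractible or homotopy equivalent to a sphere.
- **(F2)** If $r\ge2$, then $\|\phi(\theta)-\phi(\theta')\|<\sigma_{r-1}(\phi(\theta'))$ for all $\theta,\theta'\in O$.

The model for (F1) is a ball with a linear subspace removed. Curvature plays no role.

Let $\Gamma$ be the set of boundary points of $\Theta_r$ where $\phi$ has rank $r-1$. These are the parameters from which an $r$-th direction can be grown. For $r=1$ they are zero initializations.

**Proposition 2 (Flat regions are generic).** *Let $\Theta$ be a semialgebraic submanifold of a Euclidean space, with any smooth metric, and let $\phi$ be semialgebraic. Then the points of $\Gamma$ that have a flat neighbourhood form a dense open subset of $\Gamma$. The same holds in any o-minimal structure on the real field.*

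The proof is in Appendix E.

### 4.2 Analysis

The first bound applies to bases generated by matrix exponentials, Cayley transforms, Givens rotations, or any continuous network whose output always has full rank.

**Theorem 1 (Parameter count).** *Let $n\ge3r$, and let $U:\mathbb R^N\to\mathbb R^{n\times r}$ be continuous and of full column rank everywhere. If*

$$K\ge38\,\kappa\,(N/n+r),$$

*then for every continuous learner with values in $\mathbb R^N$ there is a sequence in $\mathcal T_K$ on which its output $x$ satisfies*

$$\min_{Z\in\mathbb R^{r\times n}}\|U(x)Z-A_K\|>\sigma/4 .$$

The proof is in Appendix D. For such bases the number of parameters must grow linearly with the number of tasks, although only the last target has to be fitted. GeoLoRA stores $O(nr)$ numbers for every $K$.

LoRA escapes Theorem 1 because its factors can lose rank. The next two theorems cover this case too. Put

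$$K_*=13\left(\left\lfloor\frac{N}{n-r-1}\right\rfloor+3\right).$$

**Theorem 2 (Displacement).** *Let $1\le r\le n-2$, let $O$ be flat, and let $W_0=\phi(\theta_0)$ with $\theta_0\in O\cap\Theta_r$. For every continuous learner $\mathcal T_{K_*}\to O$ there is a sequence on which its output $\theta$ satisfies $\|\phi(\theta)-A_{K_*}\|\ge\sigma$.*

The proof is in Appendix E. The targets move by at most $K_*\sigma/4$ in total, but on some sequence the parameters must leave $O$, however small $\sigma$ is. A descent method has only $O(\sigma^2)$ loss per task to spend on this journey.

**Theorem 3 (Training time).** *In the setting of Theorem 2, let $\phi$ be $C^2$ on $\Theta_r$, and let $O$ contain the open ball of radius $\rho$ around $\theta_0$. Suppose one of the following methods, started at $\theta_0$ and run for time $T$ per task, solves $\mathcal T_{K_*}$.*

*(a) For gradient flow,*

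$$T\ge\frac{4\rho^2}{K_*^2\,\sigma^2}.$$

*(b) The same bound holds for $T/\lambda$ steps of Riemannian gradient descent with learning rate $\lambda$, provided every step lowers the loss by at least $\frac\lambda2|\operatorname{grad}(\mathcal L_i\circ\phi)|^2$.*

*(c) For heavy-ball flow with constant nonnegative friction, started from rest in each task, $T\ge2\rho/(K_*\sigma)$.*

The proof is in Appendix F.

Fix a semialgebraic parametrization that is $C^2$ on $\Theta_r$, and a point $\theta_*$ in the dense open subset of $\Gamma$ from Proposition 2. Some ball $B(\theta_*,2\rho)$ lies in a flat region. Theorem 3 then applies, with the same $\rho$, to *every* $\theta_0\in B(\theta_*,\rho)\cap\Theta_r$. As $\theta_0\to\theta_*$ we have $\sigma\to0$. Gradient descent as in (b), with a learning rate independent of $\sigma$, therefore needs $\Omega(\sigma^{-2})$ steps per task, where GeoLoRA needs eight.

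For rank-one LoRA started at $(b_0,a_0)$, the half-space $\{\langle a,a_0\rangle>0\}$ is flat, so one can take $\rho=|a_0|$. The bound is of order $\sigma^{-2}$ when $|a_0|=1$, and of order $\sigma^{-1}$ for balanced factors. In general, time $O(1)$ per task is possible only if the initialization and metric force $\rho=O(K_*\sigma)$. The theorem does not exclude such choices.

## 5 Matching constructions

**Rank one.** The dependence on $N/n$ in both bounds cannot be improved.

**Theorem 4 (Sharpness).** *There is an absolute constant $C$ with the following properties. Let $r=1$ and $n\ge3$, and let $u_0,v_0$ be unit vectors.*

*(a) Let $K\ge1$, $\sigma>0$ and $W_0=\sigma u_0v_0^\top$. There is a parametrization $s\,u(x)v(y)^\top$ on a Euclidean space of dimension at most $CnK$, with real-analytic unit vectors $u$ and $v$, whose gradient flow from $(\sigma,0,0)$ solves $\mathcal T_K$ with $T=128$.*

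*(b) Let $k\ge1$ be an integer and let $\rho>0$. There is a smooth parametrization on a complete Riemannian manifold of dimension $N\in[kn,Ckn]$ with the following property. For every $0<\sigma\le\rho/k$, the matrix $W_0=\sigma u_0v_0^\top$ has a preimage $\theta_0$ whose open $\rho$-ball lies in a flat region. From $\theta_0$, gradient flow solves $\mathcal T_K$ for every $K$, with some $T\le C\rho^2/(K_*\sigma)^2$.*

The proof is in Appendix G and uses a deep product of small rotations. By Theorems 1 and 4(a), for $K\ge76$ the number of unconstrained basis parameters needed for $K$ rank-one tasks is $\Theta(nK)$.

**Semidefinite adapters.** Theorem 2 uses the fact that the column space and the row space can turn independently. When they are tied together, the slowdown can be removed, even though the curvature of the constraint set still blows up as $\sigma\to0$.

**Proposition 3 (Semidefinite targets).** *Let $\phi(Y)=(YY^\top)^{1/2}$ on $\mathbb R^{n\times r}$, and restrict $\mathcal T_K$ to positive semidefinite targets. From every full-rank $Y_0$, gradient flow solves all such sequences with $T=1$.*

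The proof is in Appendix G.

## 6 Conclusion

We gave two limits on replacing the geometric integrator of GeoLoRA by a reparametrization of rank at most $r$. Everywhere full-rank bases on Euclidean parameter spaces fail after $O(\kappa(N/n+r))$ tasks. Semialgebraic parametrizations that are $C^2$ at full rank need gradient flow time $\Omega(\sigma^{-2})$ near generic points where the rank drops by one.

Both results concern worst-case task sequences and continuous deterministic learners. We proved sharpness only in rank one, and not for the heavy-ball bound. The construction in Theorem 4(b) uses a non-Euclidean metric. The optimal dependence on $r$ and $\kappa$, and the behaviour on random task sequences, remain open.

## Appendix A: Overview for the analysis

### A.1 Notation

Homology has rational coefficients, and $\|\cdot\|_2$ is the spectral norm. Let $M$ be a closed connected Riemannian manifold with base point $p$. Paths are defined on $[0,1]$ and carry the uniform topology.

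- $b_j(M)$ is the $j$-th Betti number of the *based loop space* of $M$.
- $\mathcal Q_\ell$ is the space of $\ell$-Lipschitz paths starting at $p$. It contracts to the constant path through $\gamma_t(s)=\gamma(ts)$.
- $[y,z]$ is the minimizing geodesic between points closer than the injectivity radius $\operatorname{inj}M$. It depends continuously on $(y,z)$.
- The *index* of a geodesic is the number of interior points conjugate to its starting point, counted with multiplicity.

### A.2 Recap of the results used

**(R1) Morse theory** (Milnor, 1963, §§15–18). Almost every $p'$ is not conjugate to $p$ along any geodesic. For such $p'$, the space $\mathcal P$ of paths from $p$ to $p'$ is obtained, up to homotopy, from any regular sublevel set of the energy by attaching one cell for each geodesic of larger energy. The dimension of the cell is the index of the geodesic. The sublevel set deformation retracts onto a space of broken geodesics with a fixed number of segments.

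**(R2) Loop space homology** (Serre, 1951, Chapter IV). For $d\ge2$, $b_j(S^d)$ equals $1$ if $j$ is a nonnegative multiple of $d-1$, and $0$ otherwise. If $M$ is closed and simply connected of dimension $d\ge2$, then for every integer $N\ge0$ there is $j$ with $N<j<N+d$ and $b_j(M)\ne0$.

**(R3) Wang sequence** (Serre, 1951, Chapter III). Consider a fibration with fibre $F$, total space $\mathcal F$, and base homotopy equivalent to $S^\nu$, $\nu\ge2$. There is an exact sequence

$$H_{j-\nu+1}(F)\to H_j(F)\to H_j(\mathcal F),$$

whose second map is induced by inclusion.

**(R4) Grassmannians** (Wong, 1967). Let $n\ge3r$. The distance between two $r$-planes in $\mathbb R^n$ is the Euclidean norm of their principal angles, and the injectivity radius is $\pi/2$. In a suitable orthonormal basis, every geodesic has the form

$$t\mapsto\operatorname{span}\{\cos(\alpha_it)e_i+\sin(\alpha_it)e_{r+i}:\ i\le r\},\qquad\alpha_i\ge0,$$

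and its length is $|\alpha|$. The universal cover is the Grassmannian of oriented planes.

**(R5) Restricted isometries** (Candès and Plan, 2011, Theorem 2.3). There is an absolute integer $C_0$ such that, for every $n$, some linear map $\mathcal R:\mathbb R^{n\times n}\to\mathbb R^{C_0n}$ satisfies $\frac12\|Z\|\le|\mathcal RZ|\le\frac32\|Z\|$ for all $Z$ of rank at most two.

**(R6) Tame sets** (van den Dries, 1998, Chapters 4 and 7). A set definable in an o-minimal structure on the real field is a $C^1$ submanifold near each point of a dense subset of itself.

## Appendix B: Local convergence

Let $A$ have rank $r$ with $\sigma_r(A)=\sigma$. Let $W$ have rank at most $r$, with $e=\|W-A\|\le\sigma/2$. Then $\sigma_r(W)\ge\sigma/2$. Let $\Pi_U$ and $\Pi_V$ project onto the orthogonal complements of the column and row spaces of $W$. Since $A=AA^+A$,

$$(I-P(W))(A-W)=\Pi_UA\Pi_V=\Pi_U(A-W)A^+(A-W)\Pi_V .$$

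Consequently

$$\|(I-P(W))(A-W)\|\le e^2/\sigma\le e/2,\qquad\|P(W)(A-W)\|^2\ge\tfrac34e^2. \tag{1}$$

**Proof of Proposition 1.** Put $\lambda=1/4$ and $\widehat W=W+\lambda P(W)(A-W)$. By (1), $\|\widehat W-A\|\le(1-\lambda/2)e$.

In orthonormal bases adapted to $W$,

$$\widehat W=\begin{pmatrix}S&B_1\\B_2&0\end{pmatrix},\qquad\|B_1\|^2+\|B_2\|^2\le\lambda^2e^2,\qquad\sigma_r(S)\ge\frac\sigma2-\lambda e\ge\frac{3\sigma}8 .$$

Replacing the zero block by $B_2S^{-1}B_1$ gives a matrix of rank $r$. The truncation error is therefore at most $\frac43\lambda^2e^2/\sigma\le\lambda e/6$. So each step multiplies the error by at most $1-\lambda/3=11/12$. Finally, $(11/12)^8<1/2$. ∎

**Lemma 1.** *Consider gradient flow on $\frac12\|\phi(\theta)-A\|^2$, started with error $e(0)\le\sigma/2$. Suppose that $|\dot\theta|^2\ge\mu\|P(W)(W-A)\|^2$ on $[0,T]$, where $W=\phi(\theta)$ and $\mu>0$. Then the trajectory has length at most $\sigma/\sqrt{3\mu}$. If $T\ge1/\mu$, then $e(T)\le\sigma/4$.*

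*Proof.* The error is nonincreasing, so (1) gives $-e\dot e=|\dot\theta|^2\ge\frac34\mu e^2$. Hence $e(T)\le e(0)\exp(-3\mu T/4)$, and $\exp(-3/4)<1/2$.

While $e>0$, we also have $|\dot\theta|=-e\dot e/|\dot\theta|\le-2\dot e/\sqrt{3\mu}$. Integrating gives the length bound. ∎

## Appendix C: The tracking obstruction

**Lemma 2.** *Let $E$ be an $N$-dimensional manifold, and let $f:E\to M$ and $h:\mathcal Q_\ell\to E$ be continuous maps with*

$$\operatorname{dist}\big(f(h(\gamma)),\gamma(1)\big)<\operatorname{inj}M\qquad\text{for all }\gamma\in\mathcal Q_\ell .$$

*Let $j>N$, and suppose that every geodesic of length at least $\ell$ has index greater than $j$.*

1. *If $E$ is contractible, then $b_j(M)=0$.*
2. *If $E$ is homotopy equivalent to $S^\nu$ with $\nu\ge2$, then $b_j(M)\le b_{j-\nu+1}(M)$.*

*Proof.* Choose $p'$ and $\mathcal P$ as in (R1), and put $\mathcal P_\ell=\mathcal P\cap\mathcal Q_\ell$. The space $\mathcal P$ is homotopy equivalent to the loop space of $M$.

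**Step 1: $H_j(\mathcal P_\ell)\to H_j(\mathcal P)$ is onto.** The critical values of the energy are discrete, so we can choose $c<\ell^2$ with no critical value in $[c,\ell^2)$. All cells attached above level $c$ have dimension greater than $j$. By (R1), every class in $H_j(\mathcal P)$ is carried by broken geodesics with a fixed number $m$ of segments and with length at most $\sqrt c$.

Reparametrize these paths so that a segment of length $l$ receives time proportional to $l+\epsilon$, where $\epsilon=(\ell-\sqrt c)/m$. The resulting paths are $\ell$-Lipschitz. Linear interpolation of the time allocations shows that this operation is homotopic in $\mathcal P$ to the inclusion.

**Step 2: the homotopy fibre.** Let

$$\mathcal F=\{(x,\omega):\ x\in E,\ \omega\text{ is a path from }f(x)\text{ to }p'\}.$$

The projection $\mathcal F\to E$ is a fibration. Let $x_0$ be the value of $h$ at the constant path, and write $*$ for concatenation. The map

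$$\iota:\mathcal P\to\mathcal F,\qquad\iota(\gamma)=\big(x_0,\ [f(x_0),p]*\gamma\big)$$

is a homotopy equivalence from $\mathcal P$ to the fibre over $x_0$, followed by the inclusion of that fibre.

**Step 3: $\iota$ vanishes on $H_j$.** For $\gamma\in\mathcal P_\ell$ and $t\in[0,1]$, define

$$\Phi_t(\gamma)=\Big(h(\gamma_t),\ \big[f(h(\gamma_t)),\gamma(t)\big]*\gamma|_{[t,1]}\Big),$$

where the last path is rescaled to $[0,1]$. This is a homotopy with $\Phi_0=\iota|_{\mathcal P_\ell}$.

The value $\Phi_1(\gamma)$ is a continuous function of $h(\gamma)$ alone. Thus $\Phi_1$ factors through the open set

$$\{x\in E:\operatorname{dist}(f(x),p')<\operatorname{inj}M\}.$$

This set is an $N$-manifold, so its homology vanishes in degree $j>N$. By Step 1, $\iota_*$ is zero on all of $H_j(\mathcal P)$.

**Step 4: conclusion.** If $E$ is contractible, then $\iota_*$ is an isomorphism, so $b_j(M)=0$. If $E$ is homotopy equivalent to $S^\nu$, then (R3) gives a surjection $H_{j-\nu+1}(\mathcal P)\to H_j(\mathcal P)$. ∎

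## Appendix D: Parameter count

**Proof of Theorem 1.** Suppose that some continuous learner always achieves error at most $\sigma/4$. Let $M$ be the Grassmannian of $r$-planes in $\mathbb R^n$, let $p$ be the column space of $W_0$, and put $\ell=3\pi(N/n+r)$.

**Step 1: choice of degree.** The loop space of the universal cover of $M$ is a component of the loop space of $M$. By (R2), $b_j(M)\ne0$ for some $j$ with $N<j<N+r(n-r)$.

Consider a geodesic as in (R4). For $i\le r$ with $\alpha_i>0$ and for $l>2r$, turning $e_{r+i}$ towards $e_l$ gives a variation through geodesics. Its Jacobi field is nonzero and vanishes whenever $\sin(\alpha_it)=0$. These fields are linearly independent for distinct pairs $(i,l)$.

If $|\alpha|\ge\ell$, the index is therefore at least

$$(n-2r)\sum_{i=1}^r\Big(\frac{\alpha_i}\pi-1\Big)\ge(n-2r)\Big(\frac{3N}n+2r\Big)\ge N+r(n-r)>j .$$

The second inequality uses $n\ge3r$.

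**Step 2: paths give tasks.** Write $W_0=U_0Z_0$, where $U_0$ has orthonormal columns. For $\gamma\in\mathcal Q_\ell$, let $U_i$ be the polar factor of the projection of $U_{i-1}$ onto the plane $\gamma(i/K)$. Consecutive planes have distance at most $\ell/K\le1/(4\kappa)$. So $U_i$ is well defined and continuous in $\gamma$.

If $\psi_1,\dots,\psi_r$ are the principal angles between consecutive planes, then

$$\|U_i-U_{i-1}\|^2=\sum_l4\sin^2(\psi_l/2)\le(\ell/K)^2 .$$

Hence the matrices $A_i=U_iZ_0$ form a sequence in $\mathcal T_K$. Let $h(\gamma)\in\mathbb R^N$ be the learner's output on this sequence.

**Step 3: contradiction.** Let $f(x)$ be the column space of $U(x)$, and let $\Pi$ project onto $f(h(\gamma))$. We have $\|(I-\Pi)U_KZ_0\|\le\sigma/4$, and so $\|(I-\Pi)U_K\|\le1/4$. The left side is the Euclidean norm of the sines of the principal angles between $f(h(\gamma))$ and $\gamma(1)$. These planes therefore have distance at most $\pi/8<\operatorname{inj}M$.

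Lemma 2 with $E=\mathbb R^N$ gives $b_j(M)=0$, which contradicts Step 1. ∎

## Appendix E: Flat regions and displacement

**Proof of Proposition 2.** Having a flat neighbourhood is an open condition, so it remains to prove density.

On $\partial\Theta_r$ the rank is at most $r-1$. Since rank is lower semicontinuous, $\Gamma$ is relatively open in $\partial\Theta_r$. By (R6), near each $\theta_*$ in a dense subset of $\Gamma$, the set $\partial\Theta_r$ is a $C^1$ submanifold. Its dimension $m$ is less than $N$, because the boundary of an open set has empty interior.

Thus $\theta_*$ has arbitrarily small neighbourhoods $O$ for which $(O,O\cap\partial\Theta_r)$ is homeomorphic to $(\mathbb R^N,\mathbb R^m)$. The set $O\cap\Theta_r$ is open and closed in $O\setminus\partial\Theta_r$, so it is a union of components of that set. These components are half-spaces if $m=N-1$. Otherwise there is one component, homotopy equivalent to $S^{N-m-1}$. This proves (F1).

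For $r\ge2$, (F2) holds once $O$ is small enough, because $\sigma_{r-1}(\phi(\theta_*))>0$. ∎

**Proof of Theorem 2.** Suppose that a continuous learner with values in $O$ always has error less than $\sigma$. Its values then lie in $O\cap\Theta_r$. Put

$$d=n-r\ge2,\qquad q=\Big\lfloor\frac N{d-1}\Big\rfloor+1,\qquad j=q(d-1)>N,\qquad\ell=\tfrac{13}4(q+2).$$

Then $K_*=4\ell$. Let $M=S^d\times S^d$, which has injectivity radius $\pi$.

**Step 1: indices and Betti numbers.** A geodesic whose components have lengths $\ell_1$ and $\ell_2$ has index at least $(d-1)\big((\ell_1+\ell_2)/\pi-2\big)$. If its length is at least $\ell$, this exceeds $j$, because $13/4>\pi$.

By (R2) and the Künneth formula,

$$b_j(M)=q+1,\qquad b_i(M)\le q\quad\text{for all }i<j. \tag{2}$$

**Step 2: paths give tasks.** Choose orthonormal bases in which $W_0=\operatorname{diag}(\Sigma,\sigma u_0v_0^\top)$. Here $\Sigma$ holds the leading $r-1$ singular values, and $u_0,v_0\in S^d\subset\mathbb R^{n-r+1}$. For $r=1$ the leading block is absent. Take $p=(u_0,v_0)$.

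For $\gamma=(u,v)\in\mathcal Q_\ell$, set

$$A_i=\operatorname{diag}\big(\Sigma,\ \sigma\,u(i/K_*)\,v(i/K_*)^\top\big).$$

The map $(u,v)\mapsto uv^\top$ preserves the lengths of paths in $M$. Hence $\|A_i-A_{i-1}\|\le\sigma\ell/K_*=\sigma/4$, and the sequence lies in $\mathcal T_{K_*}$.

Let $h_0(\gamma)$ be the learner's output. Since $\mathcal Q_\ell$ is connected, $h_0$ takes values in a single component $E_0$ of $O\cap\Theta_r$.

**Step 3: a map from parameters to $M$.** For $\theta\in E_0$, write $W=\phi(\theta)$ in the same block form. By (F2), $\|W_{11}-\Sigma\|<\sigma_{r-1}(W_0)$, so $W_{11}$ is invertible. The Schur complement

$$R(\theta)=W_{22}-W_{21}W_{11}^{-1}W_{12}$$

has rank one. For $r=1$, put $R(\theta)=W$. The column and row spaces of $R(\theta)$ define a continuous map $f_0:E_0\to\mathbb{RP}^d\times\mathbb{RP}^d$.

Let $E$ be the universal cover of $E_0$. By (F1), it is contractible or homotopy equivalent to $S^\nu$ with $\nu\ge2$. The map $f_0$ lifts to $f=(f_1,f_2):E\to M$. Lifting the contraction of $\mathcal Q_\ell$ shows that $h_0$ lifts to $h:\mathcal Q_\ell\to E$.

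**Step 4: the learner tracks paths.** Let $W=\phi(h_0(\gamma))$. Compress $W$ to an $r\times r$ matrix, using the first $r-1$ coordinates together with $u(1)$ on the left and $v(1)$ on the right. The result is at distance less than $\sigma$ from $\operatorname{diag}(\Sigma,\sigma)$, so it is invertible. Its determinant equals

$$\det W_{11}\cdot u(1)^\top R(h_0(\gamma))\,v(1).$$

Therefore $\langle f_1(h(\gamma)),u(1)\rangle$ and $\langle f_2(h(\gamma)),v(1)\rangle$ never vanish.

Choose the signs of $f_1$ and $f_2$ so that both inner products are positive at the constant path. By connectedness, they are positive on all of $\mathcal Q_\ell$. Thus

$$\operatorname{dist}\big(f(h(\gamma)),\gamma(1)\big)<\pi/\sqrt2<\operatorname{inj}M .$$

Lemma 2 now gives $b_j(M)=0$ or $b_j(M)\le b_{j-\nu+1}(M)$. Both contradict (2). ∎

## Appendix F: Training time

**Proof of Theorem 3.** Every task starts with loss at most $\sigma^2/8$. In all three methods, the loss never exceeds its value at the start of the task. For heavy-ball flow this holds because the energy $\frac12|\dot\theta|^2+\mathcal L_i(\phi(\theta))$ is nonincreasing.

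The trajectories and iterates thus remain in $\Theta_r$, where the gradient is $C^1$. So the final parameter depends continuously on the targets. By Theorem 2, it lies outside $O$ for some task sequence. On that sequence, the total distance travelled is at least $\rho$.

For gradient flow, $\int_0^T|\dot\theta|^2\,dt\le\sigma^2/8$ in each task. For gradient descent, the squared step lengths in each task sum to at most $2\lambda\cdot\sigma^2/8$. In both cases the Cauchy–Schwarz inequality bounds the distance per task by $\sigma\sqrt T/2$. Hence $\rho\le K_*\sigma\sqrt T/2$, which proves (a) and (b).

For heavy-ball flow, the energy bound gives $|\dot\theta|\le\sigma/2$. Hence $\rho\le K_*\sigma T/2$, which proves (c). ∎

## Appendix G: Matching constructions

**Lemma 3.** *For every $k\ge1$ there is a real-analytic map $Q:\mathbb R^{kC_0n}\to SO(n)$, with $Q(0)=I$, that has the following property. For every unit vector $w$, the Jacobian $J$ of $x\mapsto Q(x)w$ satisfies*

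$$|J^\top z|^2\ge|z|^2/32\qquad\text{whenever }|x|\le k/13\text{ and }z\perp Q(x)w .$$

*Proof.* With $\mathcal R$ from (R5), define skew-symmetric matrices $X(\xi)$, linear in $\xi\in\mathbb R^{C_0n}$, by

$$\langle z,X(\xi)w\rangle=\tfrac1{\sqrt2}\big\langle\xi,\mathcal R(zw^\top-wz^\top)\big\rangle .$$

Then $\|X(\xi)\|_2\le\frac32|\xi|$. For orthonormal $z$ and $w$, the functional $\xi\mapsto\langle z,X(\xi)w\rangle$ has norm at least $\frac12$.

For $x=(x_1,\dots,x_k)$, put $X_i=X(x_i/\sqrt k)$ and

$$Q(x)=e^{X_1}\cdots e^{X_k}.$$

If $|x|\le k/13$, then at least half of the blocks satisfy $|x_i|^2/k\le2/169$. For these blocks, $\|X_i\|_2\le1/6$.

Fix such a block. Split $Q=Q_{\le i}Q_{>i}$ after the $i$-th factor. The derivative of $Q(x)w$ with respect to $x_i$, in direction $\xi$, is

$$k^{-1/2}\,Q_{\le i}\,\widetilde X(\xi)\,Q_{>i}w,\qquad\widetilde X(\xi)=\int_0^1e^{-tX_i}X(\xi)e^{tX_i}\,dt .$$

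The exponentials are orthogonal, so

$$\|\widetilde X(\xi)-X(\xi)\|_2\le\int_0^12t\,\|X_i\|_2\|X(\xi)\|_2\,dt\le|\xi|/4 .$$

For a unit vector $z\perp Qw$, the vectors $Q_{\le i}^\top z$ and $Q_{>i}w$ are orthonormal. The $i$-th block of $J^\top z$ therefore has norm at least $k^{-1/2}(\frac12-\frac14)$. Summing the squares over at least $k/2$ blocks gives $1/32$. ∎

**Proof of Theorem 4.** Both constructions have the form $\phi=s\,uv^\top$, where the unit vectors $u$ and $v$ depend on separate groups of parameters. The tangent space at $\phi$ splits orthogonally as

$$\mathbb Ruv^\top\ \oplus\ \{zv^\top:z\perp u\}\ \oplus\ \{uz^\top:z\perp v\}.$$

On these summands, $\widehat P$ acts as

$$1,\qquad s^2\,Du\,Du^*,\qquad s^2\,Dv\,Dv^* . \tag{3}$$

While the error is at most $\sigma/2$, we have $|s|\ge\sigma/2$.

*(a)* Take $k=91K$, $u(x)=Q(x/\sigma)u_0$ and $v(y)=Q(y/\sigma)v_0$. The dimension is $1+182C_0nK$.

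By Lemma 3 and (3), the hypothesis of Lemma 1 holds with $\mu=1/128$ as long as $|x|,|y|\le\sigma k/13=7\sigma K$. While this is so, each task is solved in time $128$ and moves the parameters by at most $\sigma\sqrt{128/3}<7\sigma$. Starting from $x=y=0$, the parameters therefore cannot reach the boundary of this region within $K$ tasks.

*(b)* Put $\beta=26\rho/k$. Choose a smooth function $\chi\ge1$ on $\mathbb R^{kC_0n}$ with $\chi=k$ for $|x|\le k/26$ and $\chi=1$ for $|x|\ge k/13$. Give $H=\mathbb R^{kC_0n}\times S^{n-1}$ the complete metric

$$\beta^2\big(|dx|^2+\chi(x)^2|dw|^2\big),$$

and define $g(x,w)=Q(x)w$. On the orthogonal complement of $g$,

$$Dg\,Dg^*=\beta^{-2}\big(JJ^\top+\chi^{-2}I\big)\succeq\frac1{32\beta^2}\,I .$$

This follows from Lemma 3 when $|x|\le k/13$, and from $\chi=1$ elsewhere.

Take $\Theta=\mathbb R\times H\times H$, with

$$\phi(s,\eta,\eta')=s\,g(\eta)g(\eta')^\top,\qquad\theta_0=\big(\sigma,(0,u_0),(0,v_0)\big).$$

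The dimension is $N=1+2(kC_0n+n-1)$. Since $n\ge3$, $K_*$ is at most an absolute constant times $k$.

A path of length less than $\rho$ from $\theta_0$ keeps both Euclidean components in $\{|x|<k/26\}$. It therefore turns each spherical component by an angle less than $1/26$. So the open $\rho$-ball lies in the set $O$ where the spherical components belong to the open hemispheres around $u_0$ and $v_0$. The set $O\cap\Theta_r$ has two contractible components, given by the sign of $s$. Hence $O$ is flat.

By (3) and $\sigma\le\beta$, Lemma 1 applies in every task with $\mu=\sigma^2/(128\beta^2)$. The flow thus solves sequences of any length with

$$T=\frac{128\cdot26^2\,\rho^2}{k^2\sigma^2}\le\frac{C\rho^2}{K_*^2\sigma^2}.\qquad∎$$

**Proof of Proposition 3.** The computation is the infinitesimal form of the one behind the inequality of Araki and Yamagami (1981).

By orthogonal invariance, assume that $Y$ is diagonal with entries $s_1,\dots,s_r>0$, and put $s_i=0$ for $i>r$. Differentiating $W^2=YY^\top$ gives

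$$W\dot W+\dot WW=\dot YY^\top+Y\dot Y^\top .$$

The lower right block of $\dot W$ is zero, because $W$ stays of rank $r$. For the symmetric matrix $G=W-A$, the gradient with respect to $Y$ therefore has entries $2s_jG_{ij}/(s_i+s_j)$, for $j\le r$. Its squared norm is

$$\sum_{\min(i,j)\le r}\frac{2(s_i^2+s_j^2)}{(s_i+s_j)^2}\,G_{ij}^2\ \ge\ \sum_{\min(i,j)\le r}G_{ij}^2=\|P(W)G\|^2 .$$

The set $\{Y:\|\phi(Y)-A\|\le\sigma/2\}$ is a compact subset of $\Theta_r$, so the flow exists for all time. Lemma 1 applies with $\mu=1$. ∎
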